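# A short proof of the latent bias theorem for normalized estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fujisawa (2013, Theorem 3.1) gave conditions under which a normalized estimating equation has a root arbitrarily near the target parameter, even under heavy contamination. His proof combines the implicit function theorem with Brouwer's fixed point theorem. This paper proves the same statement in a few lines, using neither. The assumption, which is imposed at every small radius, forces the target parameter to be an exact root. Two versions with an assumption at only one radius are also proved, and these allow a nonzero latent bias. The first requires a Lipschitz Jacobian and a small contamination term on one small ball, and its proof uses only calculus. The second keeps Fujisawa's bound and requires only continuity of the contamination term. It avoids the implicit function theorem but still uses Brouwer's theorem. All three results assume that the uncontaminated equation has a negative definite Jacobian at the target.

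**AMS 2000 subject classifications:** Primary 62F35.

**Keywords and phrases:** Heavy contamination, latent bias, normalized estimating equation, perturbation of roots.

**Contents**

1. Introduction
2. Estimating equation
3. Latent bias
4. Examples
5. Discussion

Appendices A–C: Proofs

## 1. Introduction

A few outliers can move the maximum likelihood estimator far from its target. One remedy is to multiply the score function by a weight that is small wherever the model density is small. When the weights are rescaled to have mean one, the resulting estimating equation is called normalized. Windham (1995) used a power of the density as the weight, and Jones et al. (2001) identified a divergence behind that equation. Using the divergence, Fujisawa and Eguchi (2008) showed that the limit of the estimator can stay near the target under heavy contamination. The difference between this limit and the target is the latent bias.

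A general weight need not come from a divergence. Fujisawa (2013, Theorem 3.1) handled this case by inverting the uncontaminated equation locally and applying Brouwer's theorem in the new coordinates. Kuchibhotla, Mukherjee and Basu (2019) pointed out that the equation may also have a root fitted to the outliers. Kobayashi and Watanabe (2020) remarked that the assumption of the theorem is hard to check, and studied equations whose bias-correction term vanishes. We know of no other proof of the theorem.

There are also general results on the roots of perturbed estimating equations. Some rest on Brouwer's theorem (Aitchison and Silvey, 1958; Teplitsky and Zimmerman, 2026). Others rest on the contraction principle and require a nondegenerate Jacobian for the equation being solved (Jacod and Sørensen, 2018; Kuchibhotla, 2018).

This paper shows that Fujisawa's theorem needs none of these tools. It is enough to evaluate its assumption at the target parameter and let the radius tend to zero. No assumption is added, and the conclusion is stronger: the latent bias is exactly zero. We have not seen this observation elsewhere.

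The proof is short because the assumption is stronger than it looks. Fujisawa's motivation, and his argument, also cover outliers whose effect is small but not zero, so we treat that case too. If the Jacobian is Lipschitz and the effect of the outliers is small on one small ball, a root is found by minimizing the norm of the estimating function. Without this smoothness, and with Fujisawa's bound at a single small radius, we remove the local inversion but retain Brouwer's theorem.

Section 2 fixes the notation and Section 3 states the three theorems. Section 4 examines their assumptions in normal and exponential models, and Section 5 compares the arguments. The proofs are in the appendices and are independent of one another.

## 2. Estimating equation

Consider densities $f_\theta(x)=f(x;\theta)$, with $\theta$ in an open subset of $\mathbb R^d$. Write $l=\log f_\theta$ and $s=\partial l/\partial\theta$, and let $\xi$ be a weight function. After its denominators are cleared, the normalized estimating equation is $\sum_{i=1}^n\psi_N(x_i;\theta)=0$, where

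$$
\psi_N(x;\theta)=\xi(l)\,s\;\mathrm E_{f_\theta}[\xi(l)]-\xi(l)\,\mathrm E_{f_\theta}[\xi(l)\,s]. \tag{2.1}
$$

For a distribution $p$, put $\lambda_p(\theta)=\mathrm E_p[\psi_N(x;\theta)]$.

The data come from $g=(1-\varepsilon)f+\varepsilon\delta$, where $f=f_{\theta^*}$ is the target, $\delta$ generates the outliers and $0<\varepsilon<1$. The functions $\lambda_f$ and $\lambda_\delta$ are taken to be defined on an open neighborhood $U$ of $\theta^*$. The two terms of (2.1) have the same mean under $f_\theta$, and $\lambda_p$ is linear in $p$. Hence

$$
\lambda_f(\theta^*)=0,\qquad \frac{\lambda_g}{1-\varepsilon}=\lambda_f+h,\qquad\text{where } h=\frac{\varepsilon}{1-\varepsilon}\,\lambda_\delta. \tag{2.2}
$$

A prime denotes transposition, $\|\cdot\|$ is the Euclidean or operator norm, and $B_\nu(a)=\{z:\|z-a\|\le\nu\}$.

## 3. Latent bias

We seek a root $\theta_N^*=\theta_N^*(g)$ of $\lambda_g$ near $\theta^*$. Its latent bias is $\theta_N^*-\theta^*$. Let

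$$
J=\frac{\partial\lambda_f}{\partial\theta'}(\theta^*)
$$

be the derivative of $\lambda_f$ at the target. Fujisawa's condition at radius $\nu$ is

$$
\lambda_\delta(\lambda_f^{-1}(\tau))\in B_{\nu(1-\varepsilon)/\varepsilon}(0)\qquad\text{for all }\tau\in B_\nu(0),
$$

where $\lambda_f^{-1}$ is the inverse of $\lambda_f$ on a neighborhood of $\theta^*$. Taking $U$ to be that neighborhood and substituting $\tau=\lambda_f(\theta)$, the condition becomes

$$
\theta\in U,\quad \|\lambda_f(\theta)\|\le\nu\quad\Longrightarrow\quad\|h(\theta)\|\le\nu. \tag{3.1}
$$

In this form it makes sense whether or not $\lambda_f$ is invertible. The following is Theorem 3.1 of Fujisawa (2013), with the last sentence added. It is proved in Appendix A.

**Theorem 3.1.** *Let $J$ be negative definite, and let (3.1) hold for every sufficiently small $\nu>0$. Then $\lambda_g$ has a root $\theta_N^*$ that lies in $B_\nu(\theta^*)$ for all such $\nu$ and satisfies $\theta_N^*(f_{\theta^*})=\theta^*$. In fact, one can take $\theta_N^*=\theta^*$.*

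To allow a nonzero latent bias, we now impose a condition at one radius only. For negative definite $J$, choose $\kappa>0$ with $u'Ju\le-\kappa\|u\|^2$ for all $u$. Then $\|Ju\|\ge\kappa\|u\|$. By the definition of the derivative, there is an $r>0$ such that $B_r(\theta^*)\subset U$ and

$$
\|\lambda_f(\theta)-J(\theta-\theta^*)\|\le\frac\kappa6\|\theta-\theta^*\|\qquad\text{on }B_r(\theta^*). \tag{3.2}
$$

The constants $\kappa$ and $r$ do not depend on $\delta$ or $\varepsilon$. The triangle inequality gives

$$
\|\lambda_f(\theta)\|\ge\frac{5\kappa}6\|\theta-\theta^*\|\qquad\text{on }B_r(\theta^*). \tag{3.3}
$$

Thus $\theta^*$ is the only root of $\lambda_f$ in this ball, and the roots in the next two theorems reduce to $\theta^*$ when $g=f$.

**Theorem 3.2.** *Let $J$ be negative definite, with $\kappa$ and $r$ as above. Let $\lambda_g$ be differentiable on $B_r(\theta^*)$, with a Jacobian that is Lipschitz with constant $M$. Suppose that, for one $\nu\in(0,r]$,*

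$$
3M\nu\le(1-\varepsilon)\kappa\qquad\text{and}\qquad b:=\sup_{\theta\in B_\nu(\theta^*)}\|h(\theta)\|\le\frac{\kappa\nu}6 .
$$

*Then $\lambda_g$ has a root $\theta_N^*$ in $B_\nu(\theta^*)$, and every such root satisfies*

$$
\|\theta_N^*-\theta^*\|\le \frac{6b}{5\kappa}.
$$

Appendix B proves this by calculus alone. Fujisawa motivated his theorem by the requirement that $\mathrm E_\delta[\xi(l)]$ and $\mathrm E_\delta[\xi(l)s]$ be nearly zero around $\theta^*$. If the two model expectations in (2.1) are bounded by $C$ on $B_r(\theta^*)$, then on that ball

$$
\|h(\theta)\|\le\frac{C\varepsilon}{1-\varepsilon}\Big(\big|\mathrm E_\delta[\xi(l)]\big|+\big\|\mathrm E_\delta[\xi(l)s]\big\|\Big).
$$

For a smooth equation, Theorem 3.2 therefore turns his requirement into an explicit bound on the latent bias, for any fixed $\varepsilon<1$.

The last theorem recovers what Fujisawa's argument gives when (3.1) is used at a single radius, with no change in that condition. Its proof is in Appendix C.

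**Theorem 3.3.** *Let $J$ be negative definite, with $\kappa$ and $r$ as above, and let $\lambda_f$ and $\lambda_\delta$ be continuous on $B_r(\theta^*)$. Let $0<\nu\le r$, and suppose that (3.1) holds at one radius $\eta\in(0,5\kappa\nu/6]$. Then $\lambda_g$ has a root $\theta_N^*\in B_\nu(\theta^*)$ with $\|\lambda_f(\theta_N^*)\|\le\eta$.*

## 4. Examples

### 4.1. The assumption of Theorem 3.1

Take the model $N(\theta,1)$ with $\theta^*=0$, $U=(-1,1)$ and $\xi(l)=f_\theta$, and fix $\varepsilon$. Here $\psi_N(x;\theta)=(x-\theta)f_\theta(x)/(2\sqrt\pi)$, and a Gaussian integral gives

$$
\lambda_{N(\mu,1)}(\theta)=\frac{\mu-\theta}{8\pi}\,e^{-(\mu-\theta)^2/4}.
$$

In particular, $J=-1/(8\pi)$, the function $\lambda_f$ is one-to-one on $U$, and

$$
|\theta|/33\le|\lambda_f(\theta)|\le|\theta|/(8\pi)\qquad\text{on }U. \tag{4.1}
$$

First let $\delta$ be the equal mixture of $N(\mu,1)$ and $N(-\mu,1)$. Then $h(0)=0$, and the derivative of $h$ tends to zero uniformly on $U$ as $\mu\to\infty$. For large $\mu$ we get $|h|\le|\lambda_f|$ on $U$, so Theorem 3.1 applies.

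Next let $\delta=N(\mu,1)$ with $\mu>0$. Now $h(0)>0$, so the assumption of Theorem 3.1 fails, however large $\mu$ is.

This case also shows that Theorem 3.1 cannot be read as saying that (3.1) at one small radius $\nu$ yields a root in $B_\nu(\theta^*)$. Put $\nu=2h(0)$. As $\mu\to\infty$ we have $\mu\nu\to0$, so

$$
\frac{h(\theta)}{h(0)}=\Big(1-\frac\theta\mu\Big)e^{\mu\theta/2-\theta^2/4}\longrightarrow1\qquad\text{uniformly for }|\theta|\le33\nu .
$$

For large $\mu$, therefore, $\nu/4\le h\le\nu$ on this interval. By (4.1), condition (3.1) holds at radius $\nu$. Yet on $B_\nu(0)$ we have $\lambda_f+h\ge\nu/4-\nu/(8\pi)>0$, so that ball contains no root. Hence the two radii in Theorem 3.3 must in general differ. Fujisawa's proof likewise uses the assumption at a second radius, chosen after $\nu$.

### 4.2. The assumptions of Theorem 3.2

Consider the normal model with unknown mean and standard deviation, or the exponential model. Take the density power weight $\xi(a)=e^{\gamma a}$ with $\gamma>0$, or the logistic weight $\xi(a)=e^a/(e^a+\beta)$ with $\beta>0$. In each case $\xi$ and its first two derivatives are bounded by a multiple of $e^{\gamma a}$, with $\gamma=1$ for the logistic weight.

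On a compact set of parameters, the $\theta$-derivatives of $l$ grow at most polynomially in $x$, while $f_\theta(x)$ decays at least exponentially. Differentiation under the expectations in (2.1) is therefore valid. Moreover, $\psi_N$ and its first two $\theta$-derivatives are bounded on that set by $Ce^{-c|x|}$, for some $C,c>0$.

Differentiating the identity $\mathrm E_{f_\theta}[\psi_N(x;\theta)]=0$ at $\theta^*$ gives formula (3.4) of Fujisawa (2013) in the form

$$
J=-\mathrm E_f[\psi_N s']=-m^2\,\mathrm{Cov}(s),\qquad m=\mathrm E_f[\xi(l)],
$$

where the covariance is taken under the density $\xi(l)f/m$. Since $\xi>0$ and no nonzero linear combination of the components of $s$ is constant, $J$ is negative definite.

The bounds on $\psi_N$ show that one constant $M$ serves for all $\delta$ and $\varepsilon$, and that

$$
b\le\frac{C\varepsilon}{1-\varepsilon}\,\mathrm E_\delta\big[e^{-c|x|}\big].
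$$

Fix $\varepsilon<1$, and then $\nu\in(0,r]$ with $3M\nu\le(1-\varepsilon)\kappa$. Theorem 3.2 applies as soon as $\mathrm E_\delta[e^{-c|x|}]$ is small enough, and gives a root whose latent bias is at most a constant times this expectation. This includes one-sided contamination by distant outliers.

## 5. Discussion

The original proof of Theorem 3.1 constructs a local inverse, builds a self-map of a ball, finds a fixed point and carries it back to the parameter space. Appendix A replaces these steps by one substitution. It needs no continuity of $\lambda_\delta$, and it uses $J$ only to isolate the root of the uncontaminated equation.

The ingredients of Appendix B are classical. Minimizing a norm over a ball is a step in a standard proof of the inverse function theorem (Spivak, 1965). Controlling a first derivative through the values of a function and its second derivative is the idea of Landau's (1913) inequality. Together they make it unnecessary to assume that the contaminated Jacobian is nonsingular. The closest result known to us is Theorem 1 of Teplitsky and Zimmerman (2026), which gives a bound of the same form for continuous perturbations by means of Brouwer's theorem.

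Appendix C applies Brouwer's theorem to a Newton-type map, in the manner of Halkin (1974), after a radial truncation of the kind used by Schaefer (1955). We have not removed Brouwer's theorem from this version. Viewed as a statement about arbitrary continuous maps, Theorem 3.3 contains it: take $\lambda_f(\theta)=-\theta$ and $\eta=1$, and let $h$ be a continuous extension to $\mathbb R^d$ of a continuous self-map of the unit ball.

All three theorems, like the original, assert the existence of a root near the target. They do not say how to distinguish it from the other roots discussed by Kuchibhotla, Mukherjee and Basu (2019).

## Appendix A: Proof of Theorem 3.1

Since $\lambda_f(\theta^*)=0$, condition (3.1) applies to $\theta=\theta^*$ and gives $\|h(\theta^*)\|\le\nu$ for every small $\nu>0$. Hence $h(\theta^*)=0$, and $\lambda_g(\theta^*)=0$ by (2.2). So $\theta_N^*=\theta^*$ is a root, and it lies in every $B_\nu(\theta^*)$.

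When $g=f$, no other choice of root is possible near $\theta^*$, because $\lambda_f(\theta)=J(\theta-\theta^*)+o(\|\theta-\theta^*\|)$ and $J$ is nonsingular. Thus $\theta_N^*(f_{\theta^*})=\theta^*$. ∎

## Appendix B: Proof of Theorem 3.2

Translate so that $\theta^*=0$, and put $F=\lambda_f+h=\lambda_g/(1-\varepsilon)$. By (3.2) and the bound on $b$, every unit vector $u$ satisfies

$$
u'F(\nu u)\le-\kappa\nu+\frac{\kappa\nu}6+\frac{\kappa\nu}6=-\frac{2\kappa\nu}3. \tag{B.1}
$$

So $\|F\|\ge2\kappa\nu/3$ on the boundary of $B_\nu(0)$, whereas $\|F(0)\|\le\kappa\nu/6$. The minimum of $\|F\|$ over the ball is therefore attained at an interior point $a$.

Suppose that $F(a)\ne0$, and take $u=F(a)/\|F(a)\|$. The derivative of $\|F\|$ at $a$ is $u'(\partial F/\partial\theta')(a)$, which must vanish. Taylor's formula for $u'F$ at $a$ then has no linear term. Since $\|\nu u-a\|\le2\nu$, it gives

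$$
u'F(\nu u)\ \ge\ \|F(a)\|-\frac{M}{2(1-\varepsilon)}(2\nu)^2\ >\ -\frac{2\kappa\nu}3 .
$$

This contradicts (B.1), so $F(a)=0$.

Finally, any root $a\in B_\nu(0)$ satisfies $5\kappa\|a\|/6\le\|\lambda_f(a)\|=\|h(a)\|\le b$, by (3.3). ∎

## Appendix C: Proof of Theorem 3.3

Brouwer's theorem states that a continuous map of a closed ball in $\mathbb R^d$ into itself has a fixed point. Translate so that $\theta^*=0$, and define continuous maps on $B_\nu(0)$ by

$$
q(\theta)=\frac{\eta\,h(\theta)}{\max\{\eta,\|h(\theta)\|\}},\qquad T(\theta)=J^{-1}\{J\theta-\lambda_f(\theta)-q(\theta)\}.
$$

We have $\|q\|\le\eta$ and $\|J^{-1}\|\le1/\kappa$, so (3.2) gives $\|T(\theta)\|\le\nu/6+\eta/\kappa\le\nu$. Hence $T$ has a fixed point $a$, that is, $\lambda_f(a)+q(a)=0$.

It follows that $\|\lambda_f(a)\|\le\eta$, and so $\|h(a)\|\le\eta$ by (3.1) at radius $\eta$. Therefore $q(a)=h(a)$, and $\lambda_g(a)=0$ by (2.2). ∎
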